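# Exact Error Budgets for MCMC Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

MCMC distillation trains a one-step sampler by fitting it repeatedly to short Langevin refinements of its own output. The existing convergence theorem requires fitting errors $\varepsilon_n=o(h_n)$, where $h_n$ is the step size. It also assumes a log-Sobolev target and uniform entropy and moment bounds on the learned laws. We determine which fitting errors guarantee convergence when no such bounds are assumed. Suppose the energy grows like $|x|^q$ with $0<q<2$, and let $s_n=\sum_{j<n}h_j$. For the 1-Wasserstein and sliced 1-Wasserstein distances ($\sigma=1$) and Riesz MMD of order $\alpha$ ($\sigma=\alpha/2$), convergence is guaranteed if and only if
$$\sum_{j<n}\varepsilon_j\,(1+s_n-s_j)^{-\sigma/(2-q)}\longrightarrow0 .$$
The rule $\varepsilon_n=o(h_n)$ therefore suffices exactly when $q+\sigma>2$. This threshold extends to transport distances of every order and to log-Sobolev targets. For Matérn MMD, no positive error tolerances suffice, however fast they decay. We also prove convergence rates and give matching lower bounds on their exponents.

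## 1 Introduction

An implicit generator produces a sample in one forward pass, but training it is difficult when the target $\pi\propto e^{-U}$ is known only through its energy. Amortized MCMC (Li et al., 2017) lets the generator supply its own training data. A teacher kernel $T_n$ refines the current law $\mu_n$, and the next law $\mu_{n+1}$ is fitted to the result in a discrepancy $D$. Every fit leaves a residual $\varepsilon_n$, which is passed on to all later rounds.

The closest work to ours is Anonymous (2026). Its Theorem 4.6 proves weak convergence for unadjusted Langevin (ULA) teachers when $\varepsilon_n=o(h_n)$. It assumes a log-Sobolev inequality (LSI) and, for sliced and kernel discrepancies, a number of bounded derivatives of $U$ that grows with the dimension. It also assumes that the students are stable:
$$\sup_j\mathrm{KL}(\mu_jP_{t_0}\|\pi)<\infty,\qquad \sup_j\mathbb E_{\mu_j}|\nabla U|<\infty, \tag{1}$$
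where $P_t$ is the Langevin semigroup. These are conditions on the very sequence whose behavior is in question.

Related analyses concern more structured errors or stronger metrics. Pauline et al. (2026) study an idealized update that follows a $W_2$ geodesic toward an exact Langevin refinement. Rudolf & Schweizer (2018) bound Wasserstein perturbations of geometrically ergodic chains, and Pascual & Martínez (2026) prove $W_2$ stability of perturbed gradient flows. Karimi et al. (2023) treat Langevin schemes with martingale noise and small bias under dissipativity. Cao et al. (2026) and Gu et al. (2026) study the limits of sampling with inexact scores. To our knowledge, none of these works characterizes the tolerable errors in a sliced or kernel discrepancy.

We ask when the residuals alone certify convergence. Our contributions are the following.

- **An exact criterion.** We identify a weighted sum of past residuals whose vanishing implies convergence, without (1) or higher smoothness, and for targets with tails too heavy for an LSI. It is also necessary for $W_1$, $\mathrm{SW}_1$ and Riesz MMD, and for all $W_p$ and $\mathrm{SW}_p$ when $q>1$ (Theorem 4.4).
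- **The minimal stability condition.** For every target with Lipschitz gradient, tightness can replace (1), the LSI and higher smoothness together. For Matérn MMD, no positive error tolerances imply tightness (Theorem 4.1).
- **Optimal rate exponents.** Under an LSI, our exponent for transport and Riesz fitting is at least twice the earlier one, and for smooth targets it cannot be improved. The error bound also covers heavier tails and constant step sizes (Theorem 4.5).

## 2 Background

**Langevin teachers.** Throughout, $U\in C^2(\mathbb R^d)$, the drift $b=-\nabla U$ is $L$-Lipschitz, and $\pi\propto e^{-U}$ is a probability measure. The diffusion $dX_t=b(X_t)dt+\sqrt2\,dB_t$ has semigroup $P_t$ and generator $\mathcal L=b\cdot\nabla+\Delta$. The ULA kernel is
$$T_hg(x)=\mathbb E\,g\big(x+hb(x)+\sqrt{2h}\,Z\big),\qquad Z\sim\mathcal N(0,I_d).$$
We write $T_n=T_{h_n}$, $\mu g=\int g\,d\mu$, $(\mu T)g=\mu(Tg)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$.

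We assume $s_n=\sum_{j<n}h_j\to\infty$ and $0<h_n\le\bar h$, where $\bar h\le\min\{1,1/(2L)\}$ is a small constant depending only on $U$. If $h_n\to0$, this bound holds after finitely many rounds are discarded.

We say that $U$ satisfies $(S_k)$ if $U\in C^{k+1}$ and its derivatives of orders $2,\dots,k+1$ are bounded. Thus $(S_1)$ always holds.

**Discrepancies.** We consider the four families below, with $1\le p<\infty$, $0<\alpha<2$ and $\bar\nu>0$. The Riesz kernel is $(|x|^\alpha+|y|^\alpha-|x-y|^\alpha)/2$. Dilating both laws by $R$ multiplies each of the first three discrepancies by $R^\sigma$. The integer $k_D$ is the smoothness order used by Anonymous (2026).

| $D$ | Finite moment required | $\sigma$ | $k_D$ |
|---|---|---|---|
| Wasserstein $W_p$ | $p$ | $1$ | $1$ |
| Sliced Wasserstein $\mathrm{SW}_p$ | $p$ | $1$ | $d+2$ |
| Riesz MMD | $\alpha$ | $\alpha/2$ | $\lceil(d+\alpha)/2\rceil$ |
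| Matérn MMD, smoothness $\bar\nu$ | none | not defined | $\lceil\bar\nu+d/2\rceil$ |

## 3 Method

We describe training only through the accuracy of its fits. A *budget* is a sequence $\varepsilon_n\ge0$. A sequence of laws, each having the finite moment listed above, is *admissible* if
$$D(\mu_{n+1},\mu_nT_n)\le\varepsilon_n\qquad(n\ge0).$$
A budget is *safe* if every admissible sequence converges weakly to $\pi$. A safe budget therefore certifies every architecture and optimizer that meets it. Teachers with several ULA steps are included by setting $\varepsilon_n=0$ at the intermediate steps.

The budget spent during the $k$th unit of diffusion time is
$$e_k=\sum_{j:\;k\le s_j<k+1}\varepsilon_j .$$
The condition $\varepsilon_n=o(h_n)$ implies $e_k\to0$, but not conversely.

## 4 Weak convergence of MCMC distillation

### 4.1 Reduction to tightness

Our first result places no further condition on the target.

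**Theorem 4.1 (Tightness).**

1. *Let $D$ be any of the four discrepancies, and suppose $h_n\to0$ and $e_k\to0$. An admissible sequence converges weakly to $\pi$ if and only if it is tight.*
2. *Let $D$ be Matérn MMD, and suppose $\varepsilon_n>0$ for infinitely many $n$. Every initial law starts an admissible sequence that is not tight. In particular, the budget is unsafe.*

The proof is in Appendix A.3. Under an LSI, the second condition in (1) bounds the first moments, by (10) below. Part 1 therefore contains the convergence statement of Anonymous (2026, Theorem 4.6).

Combining compactness with finite-time approximation is the asymptotic pseudotrajectory method (Benaïm & Hirsch, 1996; Benaïm et al., 2017). Part 2 uses the insensitivity of decaying kernels to diffuse mass, which Gorham & Mackey (2017) exploited for Stein discrepancies.

### 4.2 An exact criterion for safe budgets

It remains to decide when the budget forces tightness.

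**Assumption 4.2 (Tail exponent $q$).** One of the following holds.

- (a) $0<q\le2$, $|\nabla U(x)|\le C\langle x\rangle^{q-1}$ everywhere, and $x\cdot\nabla U(x)\ge c|x|^q$ outside a ball, for some $c,C>0$.
- (b) $q=2$ and $\pi$ satisfies an LSI: $\mathrm{Ent}_\pi(g^2)\le(2/\rho)\,\pi(|\nabla g|^2)$ for some $\rho>0$.

If $q<2$, put $\kappa=\sigma/(2-q)$. If $q=2$, fix any $\kappa>1$. Define
$$\mathcal E_n=\sum_{j<n}\frac{\varepsilon_j}{(1+s_n-s_j)^{\kappa}} . \tag{2}$$
To motivate this weight, note that moving mass $m$ a distance $R$ costs at most $mR^\sigma$ in $W_1$ or Riesz MMD. For $q<2$, the drift needs time about $R^{2-q}$ to bring that mass back. A residual $\varepsilon$ can thus keep mass of order $\varepsilon t^{-\kappa}$ away for time $t$. The next estimate shows that no other use of the budget displaces more.

**Proposition 4.3 (Tails of the students).** *Let Assumption 4.2 hold, and let $D$ be $W_p$, $\mathrm{SW}_p$ or Riesz MMD. Every admissible sequence satisfies, for all $n$ and $R>0$,*
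$$\mu_n(|x|\ge R)\le C\big[e^{-cR^q}+\mathcal E_n+(1+s_n)^{-\kappa}\big]. \tag{3}$$
*The constants depend only on $U$, $D$, $\kappa$ and $\mu_0(|x|^\sigma)$.*

**Theorem 4.4 (Safe budgets).** *Let Assumption 4.2 hold, let $h_n\to0$, and let $D$ be $W_p$, $\mathrm{SW}_p$ or Riesz MMD.*

1. *If $\mathcal E_n\to0$, the budget is safe.*
2. *Conversely, a safe budget satisfies $\mathcal E_n\to0$ whenever $D$ is $W_1$, $\mathrm{SW}_1$ or Riesz MMD. For $W_p$ and $\mathrm{SW}_p$ with $p>1$, the same holds if $q>1$.*
3. *All budgets with $\varepsilon_n=o(h_n)$ are safe if and only if $q+\sigma>2$. In that case, a budget is safe if and only if $e_k\to0$.*

Appendices A.4–A.6 give the proofs. In particular, for transport and Riesz fitting under an LSI, both conditions in (1) and all higher smoothness can be deleted from the earlier convergence theorem.

### 4.3 Rates for Langevin teachers

Fix $\mu_0$, and let $\mathrm{Err}_n(f)$ be the supremum of $|\mu_nf-\pi f|$ over admissible sequences starting there.

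**Theorem 4.5 (Rates).** *Let Assumption 4.2 and $(S_{k_D})$ hold, and let $D$ be $W_p$, $\mathrm{SW}_p$ or Riesz MMD. Put $\iota=1$ if $(S_4)$ holds and $\iota=1/2$ otherwise, and set*
$$\delta_n=\mathcal E_n+(1+s_n)^{-\kappa}+\max_{j<n}h_j^{\iota}(1+s_n-s_j)^{-\kappa}.$$

1. *For each $f\in C_c^\infty$ there is $C$, independent of $n$, the step sizes and the budget, such that*
$$\mathrm{Err}_n(f)\le C\delta_n\log^C(e+1/\delta_n). \tag{4}$$
2. *Let $h_n=h_0(n+1)^{-a}$ and $\varepsilon_n=\varepsilon_0(n+1)^{-a-\gamma}$, with $0<a<1$ and $\gamma,\varepsilon_0>0$. Define*
$$\beta=\begin{cases}\min\{\iota a,\gamma\},&q=2,\\ \min\{\iota a,\ \gamma,\ (1-a)\kappa,\ \gamma-(1-a)(1-\kappa)\},&q<2.\end{cases}$$
*If $\beta>0$, then $\mathrm{Err}_n(f)=O(n^{-\beta}\log^Cn)$.*
3. *In part 2, suppose also that $U\in C^\infty$, that $(S_4)$ holds, and that either $q=2$ or $D$ is $W_1$, $\mathrm{SW}_1$ or Riesz MMD. Then $\limsup_nn^\beta\,\mathrm{Err}_n(f)>0$ for some $f\in C_c^\infty$.*

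The proof is in Appendix A.7. Under an LSI, $(S_{k_D})$ and (1), Anonymous (2026, Proposition A.1) obtains the exponent
$$\min\{a/2,\gamma\}\,\frac{\rho}{\rho+\omega},\qquad\omega\ge L\ge\rho .$$
Our exponent is at least twice as large and does not depend on the mixing constant $\rho$. The term $h_j$ in $\delta_n$ reflects the known first-order bias of ULA (Talay & Tubaro, 1990; Pagès & Panloup, 2023).

For constant $h_n=h$ and $\varepsilon_n=\varepsilon$, with $q+\sigma>2$, (4) bounds the long-run error by a multiple of $h^\iota+\varepsilon/h$, up to a logarithmic factor.

## 5 Examples

**Logistic regression with a Gaussian prior.** Here $q=2$ and every $(S_k)$ holds. For $\mathrm{SW}_2$ fitting, the safe budgets are exactly those with $e_k\to0$, and the optimal exponent is $\min\{a,\gamma\}$. For MMD with a fixed Laplace kernel, no positive budget is safe.

**Logistic regression with a flat prior.** Write $U(x)=\sum_i\log(1+e^{z_i\cdot x})$, and assume the data are not separable, so that $\max_iz_i\cdot x>0$ for all $x\ne0$. The gradient is bounded, and
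$$x\cdot\nabla U(x)\ge\sum_i\big[(z_i\cdot x)_+-1\big]\ge c|x|-C .$$
Hence $q=1$. Although this posterior is smooth and log-concave, $\varepsilon_n=o(h_n)$ is insufficient for all four discrepancies. For $\mathrm{SW}_1$, the budget $\varepsilon_n=h_n\log^{-r}(e+s_n)$ is safe exactly when $r>1$. For the energy distance ($\alpha=1$), the budget $\varepsilon_n=h_n(1+s_n)^{-r}$ is safe exactly when $r>1/2$.

## 6 Conclusion

The accuracy required of MCMC distillation depends on how strongly the discrepancy penalizes distant mass and on how quickly the teacher brings that mass back. The sum (2) expresses this balance.

Our lower bounds concern what residuals can certify. They do not assert that a particular optimizer produces the unfavorable laws. Our constants depend on the target and the dimension, and we have not optimized the logarithm in (4). For $W_p$ and $\mathrm{SW}_p$ with $p>1$ and $q\le1$, we give a sufficient condition and disprove the $o(h_n)$ rule, but an exact criterion remains open.

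## AI use statement

The results and text were produced by an AI system.

## A Theoretical details and proofs

Positive constants $c,C$ may change between lines. We write $B_R$ for the closed centered ball of radius $R$, and $\|g\|_{C^k}=\max_{i\le k}\|\nabla^ig\|_\infty$.

### A.1 Dual bounds for the discrepancies

We need a scaled form of the bounds in Anonymous (2026, Appendix A.1).

**Lemma A.1.** *Fix $M\ge1$. If $R\ge1$ and $g\in C^{k_D}$ is supported in $B_{MR}$, then*
$$|\mu g-\nu g|\le CR^{-\sigma}\|g(R\,\cdot)\|_{C^{k_D}}D(\mu,\nu). \tag{5}$$
*For Matérn MMD, the same holds with $R^{d/2}$ in place of $R^{-\sigma}$.*

*Proof.* By mollification we may take $g$ smooth. For the first three families, dilation reduces the claim to $R=1$. The case $W_p$ follows from $W_1\le W_p$ and Kantorovich duality.

For $\mathrm{SW}_p$, let $\mu_\theta$ be the projection of $\mu$ on the unit vector $\theta$. Then $|\hat\mu(t\theta)-\hat\nu(t\theta)|\le tW_1(\mu_\theta,\nu_\theta)$ and $|\hat g(\xi)|\le C\|g\|_{C^{d+2}}\langle\xi\rangle^{-d-2}$. Fourier inversion in polar coordinates bounds $|\mu g-\nu g|$ by
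$$C\|g\|_{C^{d+2}}\,\mathrm{SW}_1(\mu,\nu)\int_0^\infty t^d\langle t\rangle^{-d-2}dt ,$$
and $\mathrm{SW}_1\le\mathrm{SW}_p$.

Both MMDs satisfy $D^2=\int|\hat\mu-\hat\nu|^2w\,d\xi$. Here $w=c|\xi|^{-d-\alpha}$ for the Riesz kernel (Székely & Rizzo, 2013), and $w\asymp\langle\xi\rangle^{-2\bar\nu-d}$ for the Matérn kernel. Cauchy–Schwarz gives $|\mu g-\nu g|\le C\|g\|_{H^{k_D}}D$. Finally, $\|g\|_{H^{k_D}}\le CR^{d/2}\|g(R\,\cdot)\|_{C^{k_D}}$. □

### A.2 A localized finite-window estimate

**Lemma A.2.** *Under $(S_k)$, $\sup_{t\ge0}\|P_tf\|_{C^k}\le C\|f\|_{C^k}$ for $f\in C_c^\infty$. For $k=1$, the constant depends only on $L$ and $d$. Integrability of $e^{-U}$ is not needed.*

*Proof.* The noise is additive, so the derivatives $\nabla_x^iX_t^x$, $1\le i\le k$, solve ordinary differential equations. Gronwall's inequality and induction on $i$ bound them by deterministic constants for $t\le1$. The chain rule proves the claim for these times.

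The Bismut formula (Elworthy & Li, 1994) states that, for bounded continuous $g$,
$$\partial_mP_\tau g(x)=\frac1{\sqrt2\,\tau}\,\mathbb E\Big[g(X_\tau^x)\int_0^\tau\partial_mX_s^x\cdot dB_s\Big].$$
Take $\tau=1/k$. Differentiating $i<k$ more times and using the Itô isometry gives $\|P_\tau g\|_{C^{i+1}}\le C\|g\|_{C^i}$. Hence $\|P_tf\|_{C^k}\le C\|P_{t-1}f\|_\infty\le C\|f\|_\infty$ for $t\ge1$. □

The next lemma modifies the telescoping argument of Anonymous (2026). It cuts off the propagated test function and allows a smoothed reference drift.

**Lemma A.3.** *Let $\tilde U$ satisfy $(S_{k_D})$, $\|\nabla^2\tilde U\|_\infty\le L$ and $\|\nabla\tilde U-\nabla U\|_\infty\le\eta\le1$. Let $\tilde P_t$ be its Langevin semigroup. For an admissible sequence, $l<n$ and $R\ge1$, put $A=s_n-s_l$ and $\tau_R=\max_{l\le j\le n}\mu_j(|x|\ge R)$. Then, for $f\in C_c^\infty$,*
$$|\mu_nf-\mu_l\tilde P_Af|\le C\Big[(1+A)\tau_R+\eta A+R\sum_{j=l}^{n-1}h_j^{3/2}\Big]+\tilde CR^{k_D+d}\sum_{j=l}^{n-1}\varepsilon_j . \tag{6}$$
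*Here $C$ depends only on $U$ and $f$, while $\tilde C$ may also depend on $\tilde U$ and $D$. If $\tilde U=U$ satisfies $(S_4)$, the term $R\sum h_j^{3/2}$ can be replaced by $R^4\sum h_j^2$.*

*Proof.* Fix a smooth $0\le\chi_0\le1$ that equals one on $B_2$ and vanishes outside $B_3$. Put $\chi=\chi_0(\cdot/R)$ and $u_j=\tilde P_{s_n-s_j}f$. With $u=u_{j+1}$ and $h=h_j$,
$$\begin{aligned}\mu_{j+1}(\chi u_{j+1})-\mu_j(\chi u_j)={}&(\mu_{j+1}-\mu_jT_h)(\chi u)+\mu_j\big(T_h(\chi u)-\chi T_hu\big)\\&+\mu_j\big(\chi\,(T_h-\tilde P_h)u\big).\end{aligned} \tag{7}$$
By Lemma A.2, $\|u\|_{C^1}\le C$ and $\|u\|_{C^{k_D}}\le\tilde C$. Lemma A.1 bounds the first term by $\tilde CR^{k_D+d}\varepsilon_j$.

For the second term, let $Y=x+hb(x)+\sqrt{2h}Z$. The integrand is $\Gamma(x)=\mathbb E[(\chi(Y)-\chi(x))u(Y)]$. Since $|Y-x|\le C\sqrt h\,\langle x\rangle(1+|Z|)$, Markov's inequality gives
$$\mathbb P\big(|Y-x|\ge\langle x\rangle/4\big)\le Ch^3 . \tag{8}$$
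If $|x|\le R$ or $|x|\ge6R$, then $\chi(Y)=\chi(x)$ outside this event, so $|\Gamma(x)|\le Ch^3$. For $R<|x|<6R$, Taylor's formula gives
$$|\Gamma(x)|\le|u(x)|\,|\mathbb E\chi(Y)-\chi(x)|+\mathrm{Lip}(\chi)\,\mathrm{Lip}(u)\,\mathbb E|Y-x|^2\le C(h+Rh^2).$$
The second term of (7) is therefore at most $C(h\tau_R+Rh^2)$ in absolute value.

For the third term, drive $Y$ and the reference diffusion $\tilde X$ from $x$ with the same Brownian motion. Gronwall's inequality gives $\mathbb E|\tilde X_s-x|\le C\langle x\rangle\sqrt s$ for $s\le1$. Hence
$$|(T_h-\tilde P_h)u(x)|\le C\int_0^h\big(\eta+L\,\mathbb E|\tilde X_s-x|\big)ds\le C\big(\eta h+\langle x\rangle h^{3/2}\big).$$
Suppose now that $\tilde U=U$ satisfies $(S_4)$, so that $\|u\|_{C^4}\le C$. Taylor's formula with fourth-order remainder gives $T_hu=u+h\mathcal Lu+O(h^2\langle x\rangle^4)$. Two applications of Dynkin's formula give the same expansion for $P_hu$, because $|\mathcal L^2u|\le C\langle x\rangle^2$. The difference is then $O(h^2\langle x\rangle^4)$.

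Sum (7) over $j$. Removing $\chi$ at the two endpoints costs at most $2\|f\|_\infty\tau_R$. □

### A.3 Proof of Theorem 4.1

*Part 1.* A weakly convergent sequence is tight. Conversely, assume tightness, and fix $f\in C_c^\infty$ and $\delta>0$.

A nonexplosive Langevin diffusion with $U\in C^2$ converges to $\pi$ in total variation from every point (Roberts & Tweedie, 1996, Theorem 2.1). By the Lipschitz bound in Lemma A.2, $P_tf\to\pi f$ uniformly on compact sets. Tightness then provides $A_0\ge1$ with $\sup_l|\mu_lP_tf-\pi f|\le\delta$ for all $t\ge A_0$. For large $n$, choose $l$ with $A=s_n-s_l\in[A_0,A_0+1)$.

Choose $R$ so that $(2+A_0)\sup_j\mu_j(|x|\ge R)\le\delta$. Let $\tilde U$ be a mollification of $U$ at radius $\eta/L$. It satisfies the hypotheses of Lemma A.3, and synchronous coupling gives
$$\|\tilde P_Af-P_Af\|_\infty\le\mathrm{Lip}(f)\,\eta Ae^{LA}.$$
Fix $\eta\le1$ so that $\eta(A_0+1)e^{L(A_0+1)}\le\delta$. Both sums in (6) tend to zero as $n\to\infty$, because $h_j\to0$ and $e_k\to0$. Thus $\limsup_n|\mu_nf-\pi f|\le C\delta$, with $C$ independent of $\delta$. Convergence on $C_c^\infty$ and tightness give weak convergence.

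*Part 2.* Let $\mathsf k(x-y)$ be the Matérn kernel, which is bounded and integrable. The kernel mean embedding of a probability density $g$ has squared norm at most $\|\mathsf k\|_{L^1}\|g\|_\infty$. A teacher step multiplies $\|g\|_\infty$ by at most $2^d$, because $x\mapsto x+hb(x)$ is a diffeomorphism with Jacobian at least $2^{-d}$.

List the rounds with positive budget as $j_1<j_2<\cdots$, and put $m=\min\{1,\varepsilon_{j_1}/(2\sqrt{\mathsf k(0)})\}$. Let $\nu_n$ be the exact ULA laws started at $\mu_0$. Define $g_{j_i+1}=\mathcal N(0,a_i^2I)$, and $g_{j+1}=g_jT_j$ at all other rounds $j>j_1$. Set
$$\mu_n=\nu_n\quad(n\le j_1),\qquad\mu_n=(1-m)\nu_n+mg_n\quad(n>j_1).$$
The residual at $j_1$ is at most $2m\sqrt{\mathsf k(0)}\le\varepsilon_{j_1}$. The residual at $j_{i+1}$ is at most
$$C\big(2^{d(j_{i+1}-j_i)/2}a_i^{-d/2}+a_{i+1}^{-d/2}\big),$$
and all other residuals vanish. Making each of these two terms at most $\varepsilon_{j_{i+1}}/2$ imposes at most two lower bounds on each $a_i$. Choose $a_i\ge i$ satisfying them. The sequence is admissible, and mass $m$ leaves every compact set along the rounds $j_i+1$. □

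### A.4 A Lyapunov function with controlled derivatives

Exponential Lyapunov functions for ULA are standard (Durmus & Moulines, 2017), and an LSI is known to imply Lyapunov conditions (Cattiaux & Guillin, 2017). To apply (5), we need control of derivatives of every order even when $U$ is only $C^2$.

**Lemma A.4.** *Under Assumption 4.2, there is a smooth $v$ with $c\langle x\rangle^q\le v\le C\langle x\rangle^q$ and $|\nabla^iv|\le C_i\langle x\rangle^{q-i}$ for all $i$, such that for $h\le\bar h$,*
$$T_he^v\le e^{v+h\psi},\qquad\mathcal Le^v\le\psi e^v,\qquad\psi=C\mathbf 1_B-c\langle x\rangle^{2q-2}, \tag{9}$$
*where $B$ is a closed ball.*

*Proof.* We first find $W$ with the stated size and derivative bounds and with $\nabla W\cdot\nabla U\ge c\langle x\rangle^{2q-2}$ outside a ball. In case (a), take $W=\langle x\rangle^q$.

In case (b), Otto & Villani (2000) give $W_2^2(\nu,\pi)\le(2/\rho)\mathrm{KL}(\nu\|\pi)\le\rho^{-2}I(\nu\|\pi)$, where $I$ is relative Fisher information. For $\nu=\mathcal N(x,I_d)$ we have $I(\nu\|\pi)=\mathbb E|\nabla U(x+Z)-Z|^2$. Since $W_2$ dominates the distance between the means,
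$$|\nabla U(x)|\ge\rho|x|-C . \tag{10}$$
Integrating $e^{-U(x+z)}\ge e^{-U(x)-\nabla U(x)\cdot z-L|z|^2/2}$ over $z$ gives $U\ge|\nabla U|^2/(2L)-C$. Thus $U\asymp|x|^2$ at infinity.

Take a smooth partition of unity $(\vartheta_m)_{m\ge0}$, with $\vartheta_m$ supported in $\{2^{m-1}\le\langle x\rangle\le2^{m+1}\}$ and $|\nabla^i\vartheta_m|\le C_i2^{-im}$. Let $U_m$ be the convolution of $U$ with an even mollifier of radius $\eta2^m$, where $\eta\le1$. Then
$$|U_m-U|\le L\eta^24^m,\qquad|\nabla U_m-\nabla U|\le L\eta2^m,\qquad|\nabla^iU_m|\le C_{i,\eta}2^{m(2-i)}\quad(i\ge2).$$
So $W=\sum_m\vartheta_mU_m$ has the required derivative bounds. From $W-U=\sum_m\vartheta_m(U_m-U)$ we get $|W-U|\le C\eta^2\langle x\rangle^2$ and $|\nabla W-\nabla U|\le C\eta\langle x\rangle$, with $C$ independent of $\eta$. By (10), it suffices to take $\eta$ small and add a constant to $W$.

In both cases, for all $x$ and $z$,
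$$W(x+z)\le W(x)+\nabla W(x)\cdot z+C\langle x\rangle^{q-2}|z|^2 .$$
For $|z|\le\langle x\rangle/2$ this is Taylor's formula. For larger $z$, both $W(x+z)$ and $|\nabla W(x)||z|$ are at most $C\langle x\rangle^{q-2}|z|^2$.

Put $v=c_1W$ and $z=hb(x)+\sqrt{2h}Z$. We use $|b|\le C\langle x\rangle^{q-1}$ and the Gaussian bound $\mathbb Ee^{\xi\cdot Z+t|Z|^2}\le e^{|\xi|^2+2dt}$ for $0\le t\le1/4$. They give
$$\log T_he^v-v\le c_1h\big[-\nabla W\cdot\nabla U+C(h+c_1)\langle x\rangle^{2q-2}+C\langle x\rangle^{q-2}\big].$$
Since $\langle x\rangle^{q-2}=o(\langle x\rangle^{2q-2})$, small $c_1$ and $\bar h$ give the first inequality in (9). The second follows in the same way from $e^{-v}\mathcal Le^v=b\cdot\nabla v+|\nabla v|^2+\Delta v$. □

### A.5 A moving barrier and proof of Proposition 4.3

The discrepancy does not control expectations of $e^v$. We therefore truncate $e^v$ at a level that decreases toward the final round. Time-dependent Lyapunov functions also appear in Douc et al. (2009). Here we additionally average over the truncation level, which makes the barrier vary only on the scale of its radius.

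Fix a smooth probability density $\varpi$ supported in $[1,2]$. For $\ell\ge1$, define
$$\varphi_\ell(x)=\int\min\{1,e^{v(x)-\lambda\ell}\}\,\varpi(\lambda)\,d\lambda .$$
Then $\mathbf 1_{\{v\ge2\ell\}}\le\varphi_\ell\le\min\{1,e^{v-\ell}\}$.

**Effect of fitting.** We claim that
$$|\mu\varphi_\ell-\nu\varphi_\ell|\le C\ell^{-\sigma/q}D(\mu,\nu). \tag{11}$$
Write $\varphi_\ell=F(v/\ell)$, where $F$ is the convolution of $z\mapsto\min\{1,e^{\ell z}\}$ with $\varpi$. Placing derivatives on $\varpi$ gives $|F^{(i)}(z)|\le C_i\min\{1,e^{\ell(z-1)}\}$, uniformly in $\ell$. On $\{v\le2\ell\}$ we have $|\nabla^i(v/\ell)|\le C_i\langle x\rangle^{-i}$. With $R=\ell^{1/q}$, the chain rule yields
$$|\nabla^i\varphi_\ell|\le C_i\langle x\rangle^{-i}\min\{1,e^{v-\ell}\}\le C_iR^{-i}.$$
For the last step, use $\langle x\rangle\ge cR$ when $v\ge\ell/2$, and $e^{v-\ell}\le e^{-\ell/2}$ otherwise. Since $1-\varphi_\ell$ is supported in $B_{CR}$, Lemma A.1 proves (11).

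**Effect of the teacher.** There are $c_0>0$ and $\ell_*\ge1$ such that, whenever $\ell\ge\ell'\ge\ell_*$ and $\ell-\ell'\le c_0h\ell^{2-2/q}$,
$$T_h\varphi_{\ell'}\le\varphi_\ell+Che^{-\ell/4}. \tag{12}$$
Fix $\lambda\in[1,2]$. Jensen's inequality and (9) give
$$T_h\min\{1,e^{v-\lambda\ell'}\}\le\min\Big\{1,\;e^{v-\lambda\ell}\exp\big(h\psi+2c_0h\ell^{2-2/q}\big)\Big\}.$$
We compare the right side with $\min\{1,e^{v-\lambda\ell}\}$ in three regions.

- If $v\ge2\ell$, the latter equals one, so there is no excess.
- If $\ell/2\le v<2\ell$ and $\ell_*$ is large, then $x\notin B$ and $\psi\le-c\ell^{2-2/q}$. There is no excess when $c_0$ is small.
- If $v<\ell/2$, use $\ell^{2-2/q}\le\ell$. For $c_0\le1/16$, the excess is at most $e^{-\ell/2}(e^{h(C+2c_0\ell)}-1)\le Che^{-\ell/4}$.

Integrating over $\lambda$ proves (12).

**Moving the barrier.** Fix $n$ and $\ell\ge\ell_*$. Put $\zeta=\sigma/(q\kappa)$, so that $1-\zeta\le2-2/q$. For a small $c_2\le1$, set
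$$\ell_j=\big(\ell^\zeta+c_2(s_n-s_j)\big)^{1/\zeta},\qquad0\le j\le n .$$
Since $\ell_j^\zeta\le2\ell_{j+1}^\zeta$, the mean value theorem gives
$$\ell_j-\ell_{j+1}\le Cc_2h_j\ell_j^{1-\zeta}\le c_0h_j\ell_j^{2-2/q}.$$
Also $\ell_{j+1}^{-\sigma/q}\le C(1+s_n-s_j)^{-\kappa}$. By (11) and (12),
$$\mu_{j+1}\varphi_{\ell_{j+1}}\le\mu_j\varphi_{\ell_j}+Ch_je^{-\ell_j/4}+C\varepsilon_j(1+s_n-s_j)^{-\kappa}.$$
The middle terms satisfy
$$\sum_{j<n}h_je^{-\ell_j/4}\le e^{-\ell/8}\int_0^\infty e^{-(c_2t)^{1/\zeta}/8}dt\le Ce^{-\ell/8}.$$
Since $\mu_0(v^{\sigma/q})<\infty$, Markov's inequality gives
$$\mu_0\varphi_{\ell_0}\le e^{-\ell_0/2}+\mu_0(v\ge\ell_0/2)\le C\ell_0^{-\sigma/q}\le C(1+s_n)^{-\kappa}.$$
Summing the recursion yields $\mu_n(v\ge2\ell)\le C[e^{-\ell/8}+\mathcal E_n+(1+s_n)^{-\kappa}]$. Taking $\ell=cR^q$ proves (3) for large $R$. Enlarging $C$ covers the remaining $R$. □

### A.6 Escaping mass and completion of Theorem 4.4

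If $\mathcal E_n\to0$, then (3) gives tightness. Moreover, $e_k\le3^\kappa\mathcal E_n$ for the first $n$ with $s_n\ge k+1$, so $e_k\to0$. Theorem 4.1 now proves part 1.

We also have $\mathcal E_n\le C\sum_{k\le s_n}e_k(1+s_n-k)^{-\kappa}$. These weights are summable when $\kappa>1$, which is the case exactly when $q+\sigma>2$. Hence
$$\mathcal E_n\to0\iff e_k\to0\qquad\text{if }q+\sigma>2. \tag{13}$$

For necessity, we time outward displacements so that they all remain visible at one later round. This idea of accumulating excursions at a fixed time comes from the counterexamples of Pemantle & Rosenthal (1999).

**Outward pushes.** Fix $f\in C_c^\infty$ with $0\le f\le1$ and $\pi f>3/4$. Choose $H_0\ge2$ such that $f(x)=0$ for $|x|\ge H_0/2$. Write $\hat y=y/|y|$, with $\hat 0$ any unit vector. Given $l_0<n$ and pushes $r_j\ge0$, define for $l_0\le j<n$
$$Y_j=X_j+h_jb(X_j)+\sqrt{2h_j}Z_j,\qquad X_{j+1}=Y_j+r_j\hat Y_j .$$
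Consider a deterministic vector $(r_j)$ with sum $H\ge H_0$ and first nonzero entry $r_l$. Put $q'=q$ if it has only one nonzero entry, and $q'=\max\{q,1\}$ otherwise. Call the vector *escaping* if
$$t:=s_n-s_{l+1}\le c_*H^{2-q'} .$$

**Lemma A.5.** *If $c_*>0$ is small enough, depending only on $U$, every escaping vector gives $\mathbb P(|X_n|\ge H/2)\ge1/2$, for every law of $X_{l_0}$.*

*Proof.* We have $|X_{l+1}|\ge r_l$. Since $|Y_j|\ge\hat X_j\cdot Y_j$,
$$|X_{j+1}|\ge|X_j|+r_j-Ch_j\langle X_j\rangle^{q'-1}+\sqrt{2h_j}\,\xi_j , \tag{14}$$
where the $\xi_j=\hat X_j\cdot Z_j$ are independent standard Gaussians. By Kolmogorov's inequality, the partial sums of the noise terms over $l<j<n$ stay in $[-H/8,H/8]$ with probability at least $1-128t/H^2\ge1/2$. On this event, every sum of consecutive noise terms is at least $-H/4$.

If $q'<1$, then $r_l=H$. As long as $|X_j|\ge H/2$, the accumulated drift in (14) is at most $CtH^{q'-1}\le H/4$. Induction shows that $|X_j|\ge H/2$ for $l<j\le n$.

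If $q'\ge1$, put $M=\max\{H,\max_{l<j\le n}|X_j|\}$. The total drift is at most $CtM^{q'-1}\le Cc_*M\le M/4$. Sum (14) from $l+1$ if $M=H$, and from an index attaining $M$ otherwise. In either case, $|X_n|\ge M-M/4-H/4\ge H/2$. □

**Random schedules.** Now draw $(r_j)$ independently of $X_{l_0}$ and the Gaussians. With probability $1-m$ it is zero, and otherwise it is one of finitely many escaping vectors. We call $m$ its *weight*. Let $\mu_j$ be the law of $X_j$, so that $Y_j$ has law $\mu_jT_j$. The required moments remain finite, and the coupling $(X_{j+1},Y_j)$ gives
$$D(\mu_{j+1},\mu_jT_j)\le\begin{cases}(\mathbb Er_j^p)^{1/p},&D=W_p\text{ or }\mathrm{SW}_p,\\ \mathbb Er_j^{\alpha/2},&D=\text{Riesz MMD}.\end{cases}$$
The second bound holds because the Riesz feature vectors of $x$ and $y$ are at distance $|x-y|^{\alpha/2}$. The following two kinds of schedule therefore respect the budget.

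- **(I) Single pushes,** for $W_1$, $\mathrm{SW}_1$ and Riesz MMD. A single push of length $H_j$ occurs at round $j$ with probability at most $\varepsilon_jH_j^{-\sigma}$. Using disjoint events gives weight $\min\{1,\sum_j\varepsilon_jH_j^{-\sigma}\}$.
- **(II) Gradual pushes,** for $W_p$ and $\mathrm{SW}_p$. Take disjoint intervals of rounds $J_i$, with total budgets $E_i>0$. With probability at most $(E_i/H_i)^p$, use $r_j=H_i\varepsilon_j/E_i$ on $J_i$ and zero elsewhere. Using disjoint events gives weight $\min\{1,\sum_i(E_i/H_i)^p\}$.

Let $\nu_n$ be the exact ULA continuation of $\mu_{l_0}$. If $\nu_nf\ge3/4$, Lemma A.5 gives
$$\mu_nf\le(1-m)\nu_nf+m/2\le\nu_nf-m/4 . \tag{15}$$

**Lemma A.6.** *Suppose there is $m_0>0$ such that, for every $l_0$, there are infinitely many $n$ admitting a schedule on $[l_0,n)$ that respects the budget and has weight at least $m_0$. Then the budget is unsafe.*

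*Proof.* Suppose it is safe, and take any admissible initial segment ending at $l_0$. Its exact continuation is admissible, so $\nu_nf\to\pi f$. By (15), the segment has an admissible extension to some $n>l_0$ with $\mu_nf\le\pi f-m_0/8$. Repeating this step produces an admissible sequence that does not converge to $\pi$, a contradiction. □

*Proof of part 2.* First suppose $\limsup e_k>0$. Split each unit block into boundedly many intervals of rounds on which $s_{j+1}$ varies by at most $c_*$. Arbitrarily late intervals then have budget bounded below by a positive constant. On such an interval, let $n-1$ be the last round and use (I) or (II) with total push $H_0$. These vectors are escaping, and the weight is bounded below. By Lemma A.6, every safe budget has $e_k\to0$. With (13), this settles all cases where $q+\sigma>2$.

It remains to treat $W_1$, $\mathrm{SW}_1$ and Riesz MMD with $q<2$. Use (I) with
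$$H_j=K(1+s_n-s_j)^{1/(2-q)},\qquad K\ge H_0,\quad c_*K^{2-q}\ge1 .$$
Every push is escaping, and the weight is
$$m=\min\Big\{1,\;K^{-\sigma}\sum_{j=l_0}^{n-1}\varepsilon_j(1+s_n-s_j)^{-\kappa}\Big\}. \tag{16}$$
For fixed $l_0$, the sum equals $\mathcal E_n-o(1)$. If $\limsup\mathcal E_n>0$, Lemma A.6 shows that the budget is unsafe. □

*Proof of part 3.* For $q+\sigma>2$, the assertion follows from parts 1 and 2 and (13). Suppose $q+\sigma\le2$, so that $\kappa\le1$.

For Riesz MMD, take $\varepsilon_n=h_n/\log(e+s_n)$. Then
$$\mathcal E_n\ge\frac1{\log(e+s_n)}\sum_{j<n}\frac{h_j}{1+s_n-s_j}\ge c$$
for large $n$. This budget is $o(h_n)$, and it is unsafe by part 2.

For $W_p$ and $\mathrm{SW}_p$, we have $q\le1$. Take $\varepsilon_n=h_n\log^{-1/p}(e+s_n)$. For $i\ge1$ with $2^{i+1}\le s_n-s_{l_0}$, use (II) with
$$J_i=\{j:2^i\le s_n-s_{j+1}<2^{i+1}\},\qquad H_i=K2^i,\qquad K=\max\{H_0,2/c_*\}.$$
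These vectors are escaping. Since $\sum_{j\in J_i}h_j\ge2^i-1\ge2^{i-1}$, we have $(E_i/H_i)^p\ge(2K)^{-p}/\log(e+s_n)$. For large $n$ there are at least $c\log s_n$ such intervals. The weight is thus bounded below independently of $l_0$, and Lemma A.6 applies. □

### A.7 Proof of Theorem 4.5

*Part 1.* We use the following result of Douc et al. (2009), in the form given by Bakry et al. (2008, Theorem 1.2). Suppose $V\ge1$ is smooth and $\mathcal LV\le-\Phi(V)+C\mathbf 1_B$, where $\Phi$ is smooth, positive, increasing and concave, with $\Phi'\to0$. Then
$$\|P_t(x,\cdot)-\pi\|_{\mathrm{TV}}\le\frac{CV(x)}{\Phi(G^{-1}(t))},\qquad G(y)=\int_1^y\frac{ds}{\Phi(s)} .$$
Its irreducibility and petite-set conditions hold because $B$ is a closed ball and the diffusion has a positive continuous transition density.

By (9), we can take $V=e^v$ and $\Phi(y)=cy(M+\log y)^{-2/q}$ with $M>1+2/q$. Computing $G$ gives
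$$|P_tf(x)-\pi f|\le C\exp\big(v(x)-ct^{q/(q+2)}\big). \tag{17}$$

We may assume $\delta_n\le1$. Put $\Lambda=\log(e+1/\delta_n)$, $R=K_1\Lambda^{1/q}$ and $A_0=K_2\Lambda^{(q+2)/q}$. Choose $K_1\ge1$ so that the term $e^{-cR^q}$ in (3) is at most $\delta_n$. Then choose $K_2\ge1$ so that (17) is at most $C\delta_n$ for $x\in B_R$ and $t\ge A_0$.

If $s_n<A_0$, then $\delta_n\ge(1+A_0)^{-\kappa}$, and (4) is trivial for large $C$. Otherwise choose $l$ with $A=s_n-s_l\in[A_0,A_0+1)$. For $l\le j\le n$ and $i\le j$, we have $1+s_n-s_i\le(1+A)(1+s_j-s_i)$. Together with (3) and the definition of $\delta_n$, this gives
$$\tau_R+\sum_{j=l}^{n-1}\varepsilon_j+\sum_{j=l}^{n-1}h_j^{1+\iota}\le C(1+A)^{\kappa+1}\delta_n .$$
Also $|\mu_lP_Af-\pi f|\le C(\delta_n+\tau_R)$. Apply Lemma A.3 with $\tilde U=U$ and $\eta=0$. Since $R$ and $A$ are bounded by constant multiples of powers of $\Lambda$, (4) follows.

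*Part 2.* Here $s_n\asymp n^{1-a}$, and $s_n-s_j\asymp s_n$ for $j\le n/2$. Splitting (2) at $n/2$ gives
$$\mathcal E_n\le C\log n\,\Big[n^{-\gamma}\big(1+s_n^{1-\kappa}\big)+s_n^{-\kappa}\big(1+n^{1-a-\gamma}\big)\Big].$$
The other terms of $\delta_n$ are $O(n^{-\iota a}+s_n^{-\kappa})$, and $\log(e+1/\delta_n)=O(\log n)$. Substitution in (4) proves the claim for $q<2$. For $q=2$, choose $\kappa>1$ with $(1-a)\kappa\ge a$.

*Part 3.* Now $\iota=1$. Let $\nu_n$ be the exact ULA laws from $\mu_0$, which converge to $\pi$. Both sequences in (15) are admissible. For the function $f$ of Appendix A.6 and large $n$, a schedule of weight $m$ therefore gives $\mathrm{Err}_n(f)\ge m/8$.

Suppose $\beta<a$ and $q<2$. Restricting (2) to the last unit of time, or to $j=0$, or bounding all its terms from below, gives
$$\mathcal E_n\ge c\max\{n^{-\gamma},\;s_n^{-\kappa},\;n^{1-a-\gamma}s_n^{-\kappa}\}\ge cn^{-\beta}.$$
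The claim follows from (16) with $l_0=0$.

Suppose $\beta<a$, $q=2$ and $D$ is Riesz MMD. Use (I) with length $H_0$ on the rounds satisfying $s_n-s_{j+1}\le c_*$. Its weight is at least $cn^{-\gamma}=cn^{-\beta}$.

Two cases remain: $\beta=a$, and $\beta=\gamma<a$ with $q=2$ and a transport distance. For $g\in C_c^\infty$, Taylor's formula on a large ball and (8) outside it give, uniformly in $x$,
$$T_hg=g+h\mathcal Lg+h^2\mathcal Qg+O(h^{5/2}),\qquad\mathcal Qg=\tfrac12\nabla^2g[b,b]+b\cdot\nabla\Delta g+\tfrac12\Delta^2g .$$

If $\beta=a$, take $\mu_j=\nu_j$ and $g=|x|^2\chi_0(x/R)$. Assumption 4.2 gives $U\ge c|x|^q-C$, so $\pi(|b|^2)<\infty$. By dominated convergence, $\pi\mathcal Qg\to\pi(|b|^2)>0$ as $R\to\infty$. Fix $R$ with $\pi\mathcal Qg\ne0$.

In the other case, obtain $\mu_{j+1}$ by translating $\mu_jT_j$ a distance $\varepsilon_j$ along the first coordinate. This sequence is admissible. Choose $g$ to be a cutoff of $x_1$ with $\pi(\partial_1g)\ne0$. The translation changes the expectation of $g$ by $\varepsilon_j\,\mu_jT_j(\partial_1g)+O(\varepsilon_j^2)$, and here $h_j^2=o(\varepsilon_j)$.

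In both cases $\mu_j\to\pi$ weakly by part 2. Hence, for a constant $c_3\ne0$,
$$\mu_{j+1}g-\mu_jg=h_j\,\mu_j(\mathcal Lg)+(c_3+o(1))\,j^{-a-\beta}.$$
Note that $\mathcal Lg\in C_c^\infty$ and $\pi\mathcal Lg=0$. Suppose $\mathrm{Err}_n(g)$ and $\mathrm{Err}_n(\mathcal Lg)$ were both $o(n^{-\beta})$, and sum over $n\le j<2n$. The left side would be $o(n^{-\beta})$, while the right side would have absolute value of order $n^{1-a-\beta}$. This contradicts $a<1$, so one of $g$ and $\mathcal Lg$ is the required test function. □
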